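# A Multivariate Weibull Distribution with Unequal Associations

Claude

*Autonomous unpublished manuscript*

**Summary.**

Three bivariate Weibull distributions with Gumbel–Hougaard survival copulas and matching univariate margins are shown to be the margins of a trivariate distribution if and only if each of their Kendall coefficients is at least the product of the other two. The distribution is constructed from a factorization of the general moment and from hyperbolic geometry. For margins prescribed on the edges of a graph, the corresponding inequalities along cycles characterize existence exactly when the graph has no $K_4$ minor. For all pairs of $n$ variables, positive coefficients satisfying the inequalities become attainable after multiplication by a factor of order $1/n$, and this order is best possible. When $n$ is unrestricted, deciding existence is NP-hard.

## 1. Introduction

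Hougaard (1986) and Lu and Bhattacharyya (1990) arrived at the same bivariate Weibull distribution. In terms of the unit exponential variables $Y_i=(X_i/\lambda_i)^{\gamma_i}$, it is

$$P(Y_i>x,\;Y_j>y)=\exp\{-\ell_\alpha(x,y)\},\qquad \ell_\alpha(x,y)=\left(x^{1/\alpha}+y^{1/\alpha}\right)^{\alpha}, \tag{1}$$

where $0<\alpha\le1$. Its survival copula is the Gumbel–Hougaard, or logistic, copula, and its Kendall coefficient is $\tau=1-\alpha$. Lee and Wen (2006) found the density and the general moment of the $n$-variate version, in which all pairs share one $\alpha$. In their application, a treated rat and a control must therefore have the same association as two controls.

It is natural to give each pair its own parameter. Call the coefficients $\tau_{ij}=1-\alpha_{ij}$ *attainable* if some random vector has the margin (1) with $\alpha=\alpha_{ij}$ for each prescribed pair $\{i,j\}$. The scales and shapes play no part in this question.

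The nested models (Tawn, 1990; Joe, 1997) answer it only in part, because two of the three parameters in every triple must coincide. The families of Joe (1996) have $n(n-1)/2$ parameters but prescribe only $n-1$ bivariate margins. In the other direction, Joe (1997, Chapter 3) gives the necessary condition

$$|\tau_{12}+\tau_{23}|-1\le\tau_{13}\le1-|\tau_{12}-\tau_{23}|. \tag{2}$$

Durante, Klement and Quesada-Molina (2007) reformulate the compatibility of three general copulas in terms of unknown conditional copulas. Molchanov and Schmutz (2027) study what the bivariate margins determine in the Hüsler–Reiss model. None of these works gives the attainable set for (1).

The main result here is that, for three variables, this set is given exactly by

$$\tau_{ik}\ge\tau_{ij}\,\tau_{jk}\qquad\text{for all distinct }i,j,k. \tag{3}$$

Every distribution constructed below is *min-stable*: like the model of Lee and Wen, it makes $\min_iY_i/y_i$ exponential for all positive $y_i$. Every impossibility result covers all distributions, min-stable or not.

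The necessity of (3) is derived in section 2, the factorization of the general moment in section 3, and the sufficiency for three variables in section 4. Graphs are treated in section 5, weak association in sections 6 and 7, NP-hardness in section 8, and an application in section 9. An explicit description of the whole attainable set for all pairs of a fixed number $n\ge4$ of variables is not obtained.

Throughout, $n\ge3$, $\tau_{ii}=1$ and $\alpha_{ii}=0$. For $i\ne j$ we assume $0<\tau_{ij}<1$, except in section 2 and Theorem 2, where $\tau_{ij}=0$ is also allowed.

## 2. The Necessary Condition

Suppose that the pairs $(Y_1,Y_2),\dots,(Y_{m-1},Y_m)$ and $(Y_1,Y_m)$ have the form (1). The event $\{Y_1\le sy_1,\,Y_m>sy_m\}$ is contained in the union of the events $\{Y_r\le sy_r,\,Y_{r+1}>sy_{r+1}\}$. Under (1),

$$P(Y_i\le sx,\,Y_j>sy)=s\{\ell_\alpha(x,y)-y\}+o(s)\qquad(s\downarrow0).$$

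Hence

$$\ell_{\alpha_{1m}}(y_1,y_m)-y_m\le\sum_{r=1}^{m-1}\left\{\ell_{\alpha_{r,r+1}}(y_r,y_{r+1})-y_{r+1}\right\}.$$

Put $\pi_r=\tau_{r,r+1}\cdots\tau_{m-1,m}$, with $\pi_m=1$, and take $y_r=z^{1-\pi_r}$ for $0<z<1$. Since $\ell_\alpha(x,y)-y\le y(x/y)^{1/\alpha}$ and $\pi_{r+1}-\pi_r=\alpha_{r,r+1}\pi_{r+1}$, each term on the right is at most $z$. As $z\downarrow0$, the left side is asymptotic to $\alpha_{1m}z^{(1-\pi_1)/\alpha_{1m}}$. Thus $1-\pi_1\ge\alpha_{1m}$, which is the following statement.

**Lemma 1.** *Along every cycle of prescribed pairs, attainable coefficients satisfy*

$$\tau_{1m}\ge\tau_{12}\tau_{23}\cdots\tau_{m-1,m}. \tag{4}$$

One known consequence of (1) will also be used. The ratio $Y_i^{1/\alpha}/(Y_i^{1/\alpha}+Y_j^{1/\alpha})$ is uniform (Lu and Bhattacharyya, 1990; Lee and Wen, 2006, section 3). So $\log Y_i-\log Y_j$ is $\alpha$ times a standard logistic variable, and

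$$E(\log Y_i-\log Y_j)^2=\frac{\pi^2\alpha^2}{3},\qquad \operatorname{corr}(\log Y_i,\log Y_j)=2\tau-\tau^2. \tag{5}$$

## 3. The Factorization of the General Moment

By a *family* we mean strictly positive integrable functions $W_1,\dots,W_n$ on a space with a $\sigma$-finite measure $\mu$. If each has integral 1, then

$$P(Y_1>y_1,\dots,Y_n>y_n)=\exp\left\{-\int\max_iy_iW_i\,d\mu\right\} \tag{6}$$

defines a min-stable vector with unit exponential margins (de Haan, 1984).

For $j\ne k$, let $T_{jk}$ be the image of the measure $W_j\,d\mu$ under $\log(W_j/W_k)$. Every family satisfies the reflection identity

$$\int\varphi(u)\,T_{jk}(du)=\int\varphi(-u)e^{-u}\,T_{kj}(du). \tag{7}$$

The $(j,k)$ margin of (6) has exponent $\int\max(x,ye^{-u})\,T_{jk}(du)$. In turn, $T_{jk}$ is determined by

$$H_{jk}(a)=\int W_j^{1-a}W_k^{a}\,d\mu=\int e^{-au}\,T_{jk}(du),\qquad0\le a\le1.$$

This is the Hellinger transform of the theory of experiments (Torgersen, 1991). When two families are multiplied coordinatewise on the product space, their transforms multiply.

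Let $E_1,E_2$ be independent unit exponentials, and put $W_i=E_i^{-\alpha}/\Gamma(1-\alpha)$. This pair gives (1), because $\min(E_1x^{-1/\alpha},E_2y^{-1/\alpha})$ is exponential with rate $x^{1/\alpha}+y^{1/\alpha}$. Its transform is

$$M_\alpha(a)=\frac{\Gamma(1-\alpha a)\,\Gamma(1-\alpha(1-a))}{\Gamma(1-\alpha)}.$$

This is the factor multiplying $\Gamma(1+s+t)$ in the general moment $E(Y_1^sY_2^t)$ of Lee and Wen, evaluated on the line $s+t=-1$. The Weierstrass product for the Gamma function gives

$$M_\alpha(a)=\prod_{l=1}^\infty\frac{1-\alpha/l}{(1-\alpha a/l)(1-\alpha(1-a)/l)}=\prod_{l=1}^\infty\frac1{1+a(1-a)\,v(\alpha/l)},\qquad v(x)=\frac{x^2}{1-x}. \tag{8}$$

For a single pair, (8) amounts to the normal mixture representation of Barndorff-Nielsen, Kent and Sørensen (1982).

Call a family a *Weibull family* if $H_{jk}=M_{\alpha_{jk}}$ for all $j\ne k$. By (6), such a family attains the coefficients. Call it a *Laplace family* if each $H_{jk}$ is only the factor $l=1$ of (8). By direct integration, this means that $T_{jk}$ has the density

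$$t_{jk}(u)=\frac{\tau_{jk}}{1-\tau_{jk}^2}\,e^{-\beta_{jk}u},\qquad t_{jk}(-u)=e^{-u}t_{jk}(u)\qquad(u>0), \tag{9}$$

where $\beta_{jk}=\tau_{jk}/\alpha_{jk}$.

The factors $l\ge2$ will be supplied by Gaussian mixtures of the kind studied by Engelke, Kabluchko and Schlather (2015). Three standard facts are needed.

* A symmetric matrix with zero diagonal has the form $\operatorname{Var}(G_j-G_k)$ for a Gaussian vector $G$ if and only if it is conditionally negative definite (Berg, Christensen and Ressel, 1984, Chapter 3).
* A Bernstein function vanishing at 0, applied to the entries of such a matrix, gives another such matrix (same chapter).
* The reciprocal of a nonzero Stieltjes function $A/y+B+\int(y+s)^{-1}\nu(ds)$, with $A,B,\nu\ge0$, is a Bernstein function (Schilling, Song and Vondraček, 2012, Theorem 7.3).

Suppose that the matrix

$$F_{jk}=1-2v(\alpha_{jk}/2)=\frac{\tau_{jk}(3-\tau_{jk})}{1+\tau_{jk}} \tag{10}$$

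is positive semidefinite. Then $v(\alpha_{jk}/2)$ is conditionally negative definite. For $0<\theta<1$ and $y=v(x)$,

$$\frac{\theta^2}{v(\theta x)}=\frac1y+\frac{1-\theta}{x},\qquad\frac1x=\frac12+\sqrt{\frac14+\frac1y}=1+\frac1{2\pi}\int_0^4\sqrt{\frac{4-s}{s}}\,\frac{ds}{y+s}.$$

Thus $v(\theta x)$ is a Bernstein function of $v(x)$ which vanishes at 0. Taking $\theta=2/l$ shows that $v(\alpha_{jk}/l)$ is conditionally negative definite for every $l\ge2$.

For $l\ge2$, choose a centered Gaussian vector $G^{l}$ with $G^l_1=0$ and $\operatorname{Var}(G^l_j-G^l_k)=v(\alpha_{jk}/l)$, and a unit exponential $E_l$, all independent. Put

$$\widetilde W_j=\exp\sum_{l\ge2}\left(\sqrt{2E_l}\,G_j^l-E_l\operatorname{Var}G_j^l\right). \tag{11}$$

Since $v(\alpha/l)\le1/\{l(l-1)\}$, the series converge almost surely. Given the $E_l$ they are jointly Gaussian, so

$$E\left(\widetilde W_j^{1-a}\widetilde W_k^a\right)=E\exp\Big\{-a(1-a)\sum_{l\ge2}E_l\,v(\alpha_{jk}/l)\Big\}=\prod_{l\ge2}\frac1{1+a(1-a)v(\alpha_{jk}/l)}.$$

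Multiplying a Laplace family by (11) therefore gives the whole product (8).

**Lemma 2.** *If a Laplace family exists and the matrix (10) is positive semidefinite, then a Weibull family exists.*

## 4. The Hyperbolic Construction

Put $d_{jk}=-\log\tau_{jk}$. Then (3) is the triangle inequality for $d$, and

$$v(\alpha_{jk})=\tau_{jk}+\tau_{jk}^{-1}-2=2(\cosh d_{jk}-1).$$

Write $[p,q]=p_0q_0-\mathbf p\cdot\mathbf q$ for $p=(p_0,\mathbf p)$ and $q=(q_0,\mathbf q)$ in $\mathbb R\times\mathbb R^3$. Hyperbolic space is $\mathbb H^3=\{p:[p,p]=1,\ p_0>0\}$, with distance given by $\cosh d(p,q)=[p,q]$. Suppose that $d_{jk}=d(p_j,p_k)$ for points $p_1,\dots,p_n$ of $\mathbb H^3$. We verify both conditions of Lemma 2.

Let $d\mathbf e$ be the uniform probability on the unit sphere $S^2$, and put $L_q(\mathbf e)=q_0-\mathbf q\cdot\mathbf e$. When $q_0>|\mathbf q|$, the light-cone integral of Riesz (1949) is

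$$\int_{S^2}\int_0^\infty e^{-sL_q(\mathbf e)}\,s\,ds\,d\mathbf e=\frac12\int_{-1}^1\frac{dz}{(q_0-|\mathbf q|z)^2}=\frac1{[q,q]}.$$

Take $d\mu=s\,ds\,d\mathbf e$ and $W_j=\exp\{-sL_{p_j}(\mathbf e)\}$. With $q=(1-a)p_j+ap_k$, this gives

$$H_{jk}(a)=\frac1{1+2a(1-a)(\cosh d_{jk}-1)}=\frac1{1+a(1-a)v(\alpha_{jk})}.$$

Hence $W$ is a Laplace family.

Next, for real $w\neq0$, the spherical function of $\mathbb H^3$ (Helgason, 1984, Chapter IV) is

$$\frac{\sin(wd_{jk})}{w\sinh d_{jk}}=\int_{S^2}L_{p_j}(\mathbf e)^{-1+\mathrm iw}\,L_{p_k}(\mathbf e)^{-1-\mathrm iw}\,d\mathbf e,$$

with value 1 when $j=k$. Indeed, the integrand has degree $-2$ on the light cone, so the integral is Lorentz invariant, and it is elementary when $p_k=(1,\mathbf 0)$. The right side is a Gram matrix. The left side is therefore positive semidefinite.

From $\int_0^\infty\sin(wd)\{w(c^2+w^2)\}^{-1}dw=\pi(1-e^{-cd})/(2c^2)$ we obtain, with $\tau=e^{-d}$,

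$$\frac4\pi\int_0^\infty\frac{\sin(wd)}{w\sinh d}\left(\frac1{1+w^2}-\frac1{4+w^2}\right)dw=\frac{(1-\tau)(3-\tau)}{2\sinh d}=\frac{\tau(3-\tau)}{1+\tau}.$$

The weight in the integral is positive, so (10) is positive semidefinite. Lemma 2 now gives the following result.

**Theorem 1.** *If the numbers $-\log\tau_{jk}$ are the distances between $n$ distinct points $p_j$ of $\mathbb H^3$, then a Weibull family exists. The coefficients are attained by the survival function*

$$S(x_1,\dots,x_n)=\exp\left\{-\int_{S^2}\int_0^\infty E\max_j\left[\left(\frac{x_j}{\lambda_j}\right)^{\gamma_j}e^{-sL_{p_j}(\mathbf e)}\,\widetilde W_j\right]s\,ds\,d\mathbf e\right\}. \tag{12}$$

Now let $n=3$. As the angle between hyperbolic segments of lengths $d_{12}$ and $d_{23}$ increases from 0 to $\pi$, the distance between their free ends runs from $|d_{12}-d_{23}|$ to $d_{12}+d_{23}$. So Theorem 1 covers all positive triples satisfying (3), including the cases of equality.

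If (3) holds and one coefficient vanishes, then a second one vanishes too. The variable common to these two pairs can be taken independent of the remaining pair. Together with Lemma 1, this proves the main result.

**Theorem 2.** *Coefficients $\tau_{12},\tau_{13},\tau_{23}\in[0,1)$ are attainable if and only if*

$$\tau_{12}\ge\tau_{13}\tau_{23},\qquad\tau_{13}\ge\tau_{12}\tau_{23},\qquad\tau_{23}\ge\tau_{12}\tau_{13}.$$

*When these inequalities hold, the distribution can be chosen min-stable.*

## 5. Margins on a Graph

Suppose that coefficients are prescribed only on the edges of a graph, and that (4) holds for every edge of every cycle. The shortest-path distance for the edge lengths $-\log\tau_{jk}$ then agrees with these lengths on the edges. Truncating it at the largest edge length gives a finite metric. So the coefficients extend to all pairs in such a way that (3) holds.

A graph with no $K_4$ minor is contained in a graph on the same vertices that is built from a triangle by repeatedly joining a new vertex $l$ to both ends of an edge $\{j,k\}$ (Diestel, 2017, section 7.3). Each triangle has a Weibull family by section 4.

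Suppose that a family $W$ has the required measures $T_{jk}$ on the edges built so far. Let $W'$, with measure $\mu'$, be a Weibull family for $\{j,k,l\}$. The law of $W_k/W_j$ under $W_j\,d\mu$ equals that of $W'_k/W'_j$ under $W'_j\,d\mu'$. Given this ratio, draw $W_l/W_j$ from the corresponding conditional law of $W'_l/W'_j$. Every nonnegative function of the triple that is homogeneous of degree one then has the same integral in both families. Hence the two new edges have the required margins, and the old margins are unchanged.

Conversely, let the graph have a $K_4$ minor, with disjoint, connected, pairwise adjacent vertex sets $V_0,\dots,V_3$. Label the vertices of $V_a$ by $a$, and all remaining vertices by 0. Let $\Delta$ be the metric on the labels with $\Delta(0,a)=1$ and $\Delta(a,b)=2$ for distinct nonzero $a,b$. For distinct vertices with labels $a,b$, put $d_{jk}=s\Delta(a,b)+s^2$. This is a metric, so (4) holds.

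Suppose that these coefficients were attainable for all small $s>0$. By (5), the variables $\sqrt3\log Y_j/(\pi s)$ would have $L^2$ distances $\Delta(a,b)+O(s)$ along the edges. Choosing one such variable $U_a$ from each connected set $V_a$, we would get $\|U_a-U_b\|\to\Delta(a,b)$. But in a Hilbert space

$$\sum_{1\le a<b\le3}\|U_a-U_b\|^2\le3\sum_{a=1}^3\|U_a-U_0\|^2,$$

and in the limit this reads $12\le9$.

**Theorem 3.** *For coefficients in $(0,1)$ prescribed on the edges of a graph, the cycle inequalities (4) characterize attainability if and only if the graph has no $K_4$ minor.*

## 6. The Completion of a Family

When the associations are weak, Laplace families can be found without geometry. The idea is to add to the measure space one piece for each variable $i$, on which $W_i$ is the largest coordinate. This piece is meant to fit the pairs containing $i$. Its effect on the other pairs is compensated exactly by a fixed point argument.

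Start with a family $W^0$ under a measure $\mu^0$, which may be zero. Assume that its measures $T^0_{jk}$ have densities $t^0_{jk}$, and that

$$r_{jk}=t_{jk}-t^0_{jk}>0\quad\text{on }(0,\infty).$$

Call an array $g=(g_{jk})_{j\ne k}$ of functions on $(0,\infty)$ *admissible* if $r_{jk}/2\le g_{jk}\le r_{jk}$. Write $|g_{jk}|$ for the integral of $g_{jk}$.

Fix a copula $C_i$ of dimension $n-1$ for each $i$. Given $g$, let $(Z_{ij})_{j\ne i}$ have copula $C_i$ and marginal densities $g_{ij}/|g_{ij}|$. For distinct $i,j,k$, put

$$K^i_{jk}(du)=E\left[e^{-Z_{ij}};\,Z_{ik}-Z_{ij}\in du\right],\qquad\kappa_{ij}=Ee^{-Z_{ij}}<1.$$

Assume that, for every admissible $g$ and all $j\ne k$,

$$\sum_{i\ne j,k}K^i_{jk}(du)\le\tfrac12r_{jk}(u)\,du\quad\text{on }[0,\infty). \tag{13}$$

For admissible $g$ and $m\in[0,1]^n$, define

$$g'_{jk}(u)\,du=r_{jk}(u)\,du-\sum_{i\ne j,k}m_iK^i_{jk}(du)\quad(u>0),\qquad m'_j=\Big(1-\int W_j^0\,d\mu^0-\sum_{i\ne j}m_i\kappa_{ij}\Big)_+ .$$

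By (13), the map $(g,m)\mapsto(g',m')$ sends its domain into itself. Under weak convergence of the measures $g_{jk}\,du$, the domain is convex, compact and metrizable. The map is continuous: with the copulas fixed, convergence of the margins gives convergence of the joint laws, and the measures $K^i_{jk}$ have no atom at 0. The Schauder–Tychonoff theorem gives a fixed point $(g,m)$.

At the fixed point, consider the measure $(t_{jk}-t^0_{jk})\,du-\sum_{i\ne j,k}m_iK^i_{jk}$ on the whole line. It has density $g_{jk}(u)$ at $u>0$ and no atom at 0. By (7), it has density $e^{-u}g_{kj}(u)$ at $-u$. Its total mass is therefore

$$1-\int W_j^0\,d\mu^0-\sum_{i\ne j,k}m_i\kappa_{ij}=|g_{jk}|+\kappa_{kj}|g_{kj}|.$$

Thus $m_j=\big(|g_{jk}|+\kappa_{kj}(|g_{kj}|-m_k)\big)_+$, and so

$$\big|m_j-|g_{jk}|\big|\le\kappa_{kj}\,\big|m_k-|g_{kj}|\big|.$$

The same holds with $j$ and $k$ exchanged. As $\kappa_{jk}\kappa_{kj}<1$, we have $m_j=|g_{jk}|$ for every $k\ne j$.

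Now adjoin to $\mu^0$, for each $i$, the law of $(Z_{ij})_{j\ne i}$ multiplied by $m_i$. On this piece set $W_i=1$ and $W_j=e^{-Z_{ij}}$. The resulting measure $T_{jk}$ has no atom at 0, and on $(0,\infty)$ it equals

$$t^0_{jk}\,du+g_{jk}\,du+\sum_{i\ne j,k}m_iK^i_{jk}=t_{jk}\,du.$$

By (7), it has the density (9) on the whole line.

**Lemma 3.** *If $r_{jk}>0$ and the copulas can be chosen so that (13) holds for every admissible $g$, then a Laplace family exists.*

## 7. Weak Association

### 7.1 Summable coefficients

Let $c_0=2^{-18}$, and assume that for all $i\ne k$

$$\sum_{j\ne i}\tau_{ij}\le c_0,\qquad\sum_{j\ne i,k}\tau_{ij}\tau_{jk}\le c_0\,\tau_{ik}. \tag{14}$$

Since $0\le F_{jk}\le3\tau_{jk}$, the matrix (10) is diagonally dominant and hence positive semidefinite. We verify (13) with $\mu^0=0$, so that $r_{jk}=t_{jk}$.

Put $\sigma_{jk}=128\tau_{jk}$ for $j\ne k$, and $\sigma_{jj}=1$. By (14), $\sigma_{jk}\le1$, and $\sigma_{lj}\sigma_{jk}\le\sigma_{lk}$ for distinct indices.

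Fix $i$, and let $j,k,l$ range over the other indices. Take $A_l$ exponential with rate $\tau_{il}$ and $U_j$ uniform on $[1,2]$, all independent. Define

$$B_{jj}=A_j,\qquad B_{lj}=\frac{1+A_l}{\sigma_{lj}}\quad(l\ne j),\qquad B_j=\min_lB_{lj},\qquad V_j=U_jB_j .$$

Let $C_i$ be the copula of $(V_j)$. This vector has three properties.

*Hazard rates.* The hazard rate of $B_j$ lies between $\tau_{ij}$ and $\sum_l\tau_{il}\sigma_{lj}\le2\tau_{ij}$. Conditioning on $U_j$ shows that the hazard rate of $V_j$ lies in $[\tau_{ij}/2,\,2\tau_{ij}]$.

*Support.* For $j\neq k$ we have $B_k\le(1+B_j)/\sigma_{jk}$. To see this, let $l$ attain the minimum defining $B_j$.

* If $l=j$, the claim is $B_k\le B_{jk}$.
* If $l=k$, then $B_k\le A_k\le B_j$.
* Otherwise, $B_k\le B_{lk}=B_j\sigma_{lj}/\sigma_{lk}\le B_j/\sigma_{jk}$.

Consequently $V_k\le2(1+V_j)/\sigma_{jk}$.

*Density.* The density of $(V_j,V_k)$ at $(s,t)$ is at most

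$$\frac4{st}P(B_j\le s,\,B_k\le t)\le\frac4{st}\sum_{l,l'}P(B_{lj}\le s,\,B_{l'k}\le t).$$

We have $P(B_{lj}\le s)\le\tau_{il}\sigma_{lj}s$. By independence, the probabilities with $l\ne l'$ sum to at most $4\tau_{ij}\tau_{ik}st$. If $l=l'$, then $l$ differs from one of $j,k$, say from $k$. The event is then empty unless $\sigma_{lk}t\ge1$, so its probability is at most $\tau_{il}\sigma_{lj}\sigma_{lk}st$. The density is therefore bounded by

$$p^i_{jk}=16\tau_{ij}\tau_{ik}+4\sum_{l\ne i}\tau_{il}\sigma_{lj}\sigma_{lk}.$$

By (14), $\sum_{l=1}^n\sigma_{lj}\sigma_{lk}\le3\sigma_{jk}$, and hence

$$\sum_{i\ne j,k}p^i_{jk}\le16c_0\tau_{jk}+12c_0\sigma_{jk}=1552\,c_0\tau_{jk}.$$

For admissible $g$, the hazard rate of $Z_{ij}$ lies in $[\beta_{ij}/2,\,2\beta_{ij}]\subset[\tau_{ij}/2,\,4\tau_{ij}]$. Matching cumulative hazards gives $Z_{ij}=\phi_j(V_j)$, where $\phi_j(0)=0$ and $1/8\le\phi_j'\le4$. So $(Z_{ij},Z_{ik})$ has density at most $64p^i_{jk}$. The support bound becomes $Z_{ik}\le8(1+8Z_{ij})/\sigma_{jk}$, which gives

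$$Z_{ij}\ge2\tau_{jk}Z_{ik}-\tfrac18\ge\beta_{jk}Z_{ik}-\tfrac18 .$$

Thus $K^i_{jk}$ has a density, which at $u\ge0$ is at most $64p^i_{jk}\int_{\beta_{jk}u-1/8}^\infty e^{-s}ds$. The sum over $i$ is at most

$$64\cdot1552\,e^{1/8}c_0\,\tau_{jk}e^{-\beta_{jk}u}\le\tfrac12t_{jk}(u).$$

This is (13), and Lemmas 3 and 2 give a Weibull family.

If coefficients satisfy (3), then their multiples by any $c\in(0,c_0/n]$ satisfy (14). To see that the order $1/n$ is needed, divide an even number $n$ of variables into two equal groups. Take $\tau_{jk}=1/2$ between the groups and $\tau_{jk}=1/4$ within them, so that (3) holds. Suppose that the multiples by $c\in(0,1]$ are attainable. By (5), the correlation of the logarithms between groups exceeds that within groups by $c/2-3c^2/16\ge c/4$. The difference of the two group sums has nonnegative variance only if $(n/2)(c/4)\le1$.

**Theorem 4.** *Positive coefficients satisfying (14) are attainable. In particular, if $\tau_{jk}\in(0,1)$ satisfy (3), then the coefficients $c\tau_{jk}$ are attainable for $0<c\le2^{-18}/n$. For each even $n$, there are coefficients satisfying (3) whose multiples are not attainable for any $c$ with $8/n<c\le1$.*

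### 7.2 Completely positive coefficients

The same method reaches coefficients of order $n^{-1/2}$. Let $b_1,\dots,b_n$ be random variables with values in $[\eta,1]$, where $\eta>0$, and put

$$\tau_{jk}=\varepsilon E(b_jb_k)\quad(j\ne k),\qquad0<\varepsilon\le2^{-22}\eta^4n^{-1/2}. \tag{15}$$

With $Q=2^{10}/\eta^2$, the bound on $\varepsilon$ says that $16nQ^4\varepsilon^2\le1$. Also $\eta^2\varepsilon\le\tau_{jk}\le\beta_{jk}\le2\varepsilon$.

We have $F_{jk}=3\tau_{jk}-4\tau_{jk}^2/(1+\tau_{jk})$. Subtracting the Gram matrix $3\varepsilon E(b_jb_k)$ from $F$ leaves diagonal entries of at least $1-3\varepsilon$, and other entries of modulus at most $4\varepsilon^2$. The difference is diagonally dominant, so $F$ is positive semidefinite.

Put $\rho=4\varepsilon/\eta$. Given $b$, let the variables $-\log W_j^0$ be independent exponentials with rates $\rho b_j$. Let $\mu^0$ be $\varepsilon/\rho^2$ times the underlying probability. For $u>0$,

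$$t^0_{jk}(u)=\varepsilon E\left[\frac{b_jb_k\,e^{-\rho b_ku}}{1+\rho b_j+\rho b_k}\right].$$

Hence $t^0_{jk}(u)/t_{jk}(u)$ is a weighted average of the numbers

$$\frac{(1-\tau_{jk}^2)\,e^{-(\rho b_k-\beta_{jk})u}}{1+\rho b_j+\rho b_k}.$$

Since $4\varepsilon\le\rho b_j\le\rho$ for every $j$, these numbers lie between $1-3\rho(1+u)$ and $e^{-2\varepsilon(1+u)}$. Writing $\omega(u)=\min\{1,\varepsilon(1+u)\}$, we obtain

$$\frac{\omega}{2}\le\frac{r_{jk}}{t_{jk}}\le\min\left(1,\frac{12\omega}{\eta}\right),\qquad r_{jk}(u)\ge\frac{2^9}{Q}\,\varepsilon\,\omega(u)e^{-2\varepsilon u}. \tag{16}$$

Because $\omega=1$ beyond $1/\varepsilon$, the integral $\int_u^\infty r_{jk}$ lies between $t_{jk}(u)/(16\beta_{jk})$ and $t_{jk}(u)/\beta_{jk}$. For admissible $g$, the hazard rate $h_{ij}$ of $Z_{ij}$ therefore satisfies

$$\frac{\varepsilon\omega}{Q}\le\frac{\beta_{ij}\omega}{4}\le h_{ij}\le\frac{384\beta_{ij}\omega}{\eta}\le Q\varepsilon\omega. \tag{17}$$

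To choose $C_i$, take a unit exponential $A$. Given $\lfloor QA\rfloor$, draw the variables $A_j$, $j\ne i$, independently from the conditional law of $A$. Let $C_i$ be their copula. Each $A_j$ is a unit exponential, $|A_j-A_k|\le1/Q$, and each pair has density at most $(1-e^{-1/Q})^{-1}\le2Q$.

We may write $A_j=\int_0^{Z_{ij}}h_{ij}$. By (17),

$$\frac{\varepsilon Z_{ik}-1}{Q}\le A_k\le\frac1Q+Q\varepsilon Z_{ij},\qquad\text{so that}\qquad2\varepsilon Z_{ik}\le4+\tfrac12Z_{ij}.$$

Moreover, for $u\ge0$ the density of $(Z_{ij},Z_{ik})$ at $(s,s+u)$ is at most

$$2Q^3\varepsilon^2\omega(s)\omega(s+u)\le2Q^3\varepsilon^3(1+s)^2\omega(u).$$

On its support, $e^{-s/2}\le e^{4-2\varepsilon u}$. Since $\int_0^\infty e^{-s/2}(1+s)^2ds=26$, the left side of (13) has density at most

$$52e^4nQ^3\varepsilon^3\omega(u)e^{-2\varepsilon u}\le\frac{2^8}{Q}\,\varepsilon\,\omega(u)e^{-2\varepsilon u}.$$

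By (16), this is at most $r_{jk}(u)/2$. Lemmas 3 and 2 apply again.

**Theorem 5.** *For any random variables $b_1,\dots,b_n$ with values in $[\eta,1]$, where $\eta>0$, the coefficients (15) are attainable.*

## 8. The Complexity of the General Problem

Matrices of tail dependence coefficients are completely positive (Embrechts, Hofert and Wang, 2016), and recognizing them is NP-complete (Janßen, Neblung and Stoev, 2023). That problem prescribes one number for each pair and otherwise leaves the bivariate laws free. Theorem 5 makes a reduction possible when the entire laws (1) are prescribed. We reduce from graph 3-colorability, which is NP-complete (Garey and Johnson, 1979).

**The instance.** Take a graph with $q\ge2$ vertices. Call the $m=3q$ pairs $(x,c)$, where $x$ is a vertex and $c\in\{1,2,3\}$, *items*. Two distinct items *conflict* if they have the same vertex, or if they have adjacent vertices and the same color. Add two symbols $*$ and $h$, and define a symmetric matrix $N$ by

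$$N_{**}=2m^2,\qquad N_{*h}=N_{hh}=1,\qquad N_{*a}=N_{aa}=m,\qquad N_{ha}=\tfrac13$$

for each item $a$. For distinct items, put $N_{ab}=0$ if they conflict and $N_{ab}=1$ otherwise.

Add a symbol $(x,0)$ for each vertex, and extend $N$ bilinearly by the rule $(x,0)=*-\sum_{c=1}^3(x,c)$. There are now $4q+2$ symbols. Direct substitution shows that all entries lie in $[0,2m^2]$ and that $N_{h,(x,0)}=0$.

Put $\delta=(40q^2)^{-2}$ and $\eta=\delta/(24m^2)$. For any symbols $a,b$, let

$$N'_{ab}=N_{ab}+2\eta(N_{*a}+N_{*b})+4\eta^2N_{**},$$

so that $0<N'_{ab}-N_{ab}\le\delta/2$. Let $L=Cq^{53}$, where $C$ is a sufficiently large absolute integer. Take $L^3$ variables $Y_{a,r}$ for each symbol $a$. To distinct variables $Y_{a,r}$ and $Y_{b,r'}$ prescribe the coefficient $N'_{ab}/L^2$. This instance is computable in polynomial time.

**A coloring gives a distribution.** Suppose that the graph has a proper 3-coloring. Build a measure on conflict-free sets of items, each set being marked or unmarked, as follows.

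1. Give mass $1/6$ to each of the six color permutations of the coloring. Only these sets are marked.
2. For each nonconflicting pair, add mass to $\{a,b\}$ until the sets containing both items have total mass 1.
3. The sets containing a given item $a$ now have mass at most $1/3+m-1$. Add mass to $\{a\}$ until this becomes $m$.
4. The total is at most $1+\binom m2+m^2\le2m^2$. Add mass to the empty set until it is $2m^2$.

Let $\zeta_*=1$, let $\zeta_h$ indicate the mark, and let $\zeta_a$ indicate the presence of the item $a$. Put $\zeta_{x,0}=1-\sum_{c=1}^3\zeta_{x,c}$. These functions take values in $\{0,1\}$ and have Gram matrix $N$.

Normalize the measure to a probability, and attach to each $Y_{a,r}$ the random variable $\eta+\zeta_a/2\in[\eta,1]$. The prescribed coefficients then have the form (15), with $\varepsilon=8m^2/L^2$ and $n=(4q+2)L^3$. As $\eta$ has order $q^{-6}$,

$$\varepsilon\sqrt n=8m^2\sqrt{(4q+2)/L}\le2^{-22}\eta^4$$

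for large $C$. By Theorem 5, the coefficients are attainable.

**A distribution gives a coloring.** Suppose that the coefficients are attainable. Under (1), $s^{-1}P(Y_j\le s,\,Y_k\le s)\to2(1-2^{-\tau})$ as $s\downarrow0$. Define the nonnegative variables

$$\xi_a=\frac1{L^2\sqrt{2s\log2}}\sum_{r=1}^{L^3}\mathbf 1\{Y_{a,r}\le s\}.$$

The limit of $E(\xi_a\xi_b)$ is $N'_{ab}+O(m^4/L)$, with an absolute constant. The error includes the terms $r=r'$ when $a=b$. For large $C$ and small $s$, therefore,

$$|E(\xi_a\xi_b)-N_{ab}|\le\delta\quad\text{for all symbols }a,b.$$

In particular, $D_x=\xi_*-\sum_{c=0}^3\xi_{x,c}$ satisfies $ED_x^2\le25\delta$.

At each sample point, give the vertex $x$ a color $c\in\{1,2,3\}$ that maximizes $\xi_{x,c}$. If the graph is not 3-colorable, the ends of some edge $\{x,y\}$ receive the same color $c$. Name them so that $\xi_{x,c}\le\xi_{y,c}$. Then $\xi_*\le|D_x|+\xi_{x,0}+3\sqrt{\xi_{x,c}\xi_{y,c}}$. Thus, at every sample point,

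$$\xi_*\le\sum_x\big(|D_x|+\xi_{x,0}\big)+3\sum_{\text{edges }\{x,y\}}\;\sum_{c=1}^3\sqrt{\xi_{x,c}\,\xi_{y,c}}.$$

Multiply by $\xi_h$ and take expectations. Since $E\xi_h^2\le4$, the Cauchy–Schwarz inequality gives

$$1-\delta\le10q\sqrt\delta+q\delta+9q^2\sqrt\delta\le20q^2\sqrt\delta=\tfrac12,$$

a contradiction. So the graph is 3-colorable.

**Theorem 6.** *Given $n$ and rational coefficients $\tau_{jk}\in(0,1)$ for all pairs, it is NP-hard to decide whether they are attainable. This remains true if the distribution is required to be min-stable.*

## 9. Application

For three lifetimes with $\tau_{12},\tau_{23}>0$, Theorem 2 says that $\tau_{13}\in[0,1)$ is possible exactly when

$$\tau_{12}\tau_{23}\le\tau_{13}\le\min(\tau_{12}/\tau_{23},\;\tau_{23}/\tau_{12}).$$

Table 1 compares this range with the nested models and with the bound (2).

Table 1. Values of $\tau_{13}$ in $[0,1)$ for given $\tau_{12}$ and $\tau_{23}$.

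| $\tau_{12}$ | $\tau_{23}$ | Nested models | Exact range | Bound (2) |
|---|---|---|---|---|
| 0.1 | 0.1 | $[0.1,\,1)$ | $[0.01,\,1)$ | $[0,\,1)$ |
| 0.2 | 0.5 | $0.2$ | $[0.1,\,0.4]$ | $[0,\,0.7]$ |
| 0.5 | 0.8 | $0.5$ | $[0.4,\,0.625]$ | $[0.3,\,0.7]$ |

The first row corresponds to the rat litters, for which Lee and Wen estimated $\alpha=0.900$. If both treated–control pairs have this value, the parameter of the control pair can be any number in $(0,0.99]$. In particular, the two controls cannot be independent.

Positive attainable triples can be written as $\tau_{jk}=\rho_j\rho_k$ with $0<\rho_j\le1$, where $\rho_1^2=\tau_{12}\tau_{13}/\tau_{23}$ and similarly for the others. Conversely, every triple of this form with entries below 1 is attainable. A pairwise likelihood built from (1), with or without censoring, can therefore be maximized under these simple bounds. The fitted margins then belong to the joint distribution (12), which need not be evaluated in the fit.

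For measurements at distinct times $t_1,\dots,t_n$, placing the points of Theorem 1 on one geodesic attains $\tau_{jk}=\rho^{|t_j-t_k|}$ for every $0<\rho<1$. By Lemma 1, no faster decay is possible at equally spaced times. If all pairs have the form (1) and neighbors have coefficient $\rho$, then the coefficient at lag $h$ is at least $\rho^h$.
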